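\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{plain}\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{Vol}}\newcommand{\supp}{\mathrm{supp}\,}

\title{Instance Optimal Anomaly Detection with Nearest Neighbor Score Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the nearest neighbor anomaly detector of Zhao and Saligrama is nearly optimal at every probability measure on $\R^d$, with finitely many samples. No density, smoothness or manifold is assumed. The detector uses one neighbor and is told only the false alarm level. Its competitor is the best detector that is told the nominal distribution itself, up to an unknown $\delta$-Lipschitz displacement of space. Given any fixed slack in the level, the $d$-th root of its acceptance volume exceeds the competitor's by a factor $O(\sqrt m/\delta)$, where $m$ is the smaller of $\log n$ and the doubling dimension of the support. The ambient dimension does not enter this factor, and no choice of the number of neighbors improves it. For low dimensional supports, enlarging the sample by a multiple independent of $n$ and $d$ removes the factor altogether. When the local dimension varies, the detector attains the optimal miss exponent, which is determined by a quantile of the local dimension.
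\end{abstract}

\section{Introduction}
An anomaly detector turns $n$ nominal samples into an acceptance region. The region should contain a new nominal point with probability $1-\alpha$. It should also have small volume, because volume is proportional to the probability of missing a uniformly distributed anomaly. Zhao and Saligrama \cite{ZS} proposed localized p-value estimation (LPE), which ranks the nearest neighbor distance of a test point among those of the training points. For smooth densities they showed that this rank converges to the p-value of the most powerful test. They also argued that LPE does not really need smoothness, suits high dimensional data, and adapts to changes in local dimension.

Convergence to the most powerful test says little about these last claims. If the nominal law lives on a set of volume zero, a detector that knows the law never misses. The miss probability of any sensible detector then tends to zero, and what matters is its size at a given $n$. We ask whether it is close to the smallest possible for the particular law that generated the data.

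We give an answer for all laws and all dimensions. We compare LPE with an \emph{informed} detector, which is handed the nominal law except for a distortion that changes distances by at most a fraction $\delta$. Such a detector knows the shape of the support and the local dimension at every point, and it may be designed for this one law. We determine the worst-case advantage that this knowledge gives over LPE.

Most optimality results in this area concern densities. Hero \cite{Hero} studies consistency of graph based detectors. Scott and Nowak \cite{SN} bound the additive excess volume over classes of sets. Lei, Robins and Wasserman \cite{LRW} and Ohn \cite{Ohn} obtain rates for conformal highest density sets under smoothness conditions. Gu, Akoglu and Rinaldo \cite{GAR} give finite sample conditions under which neighbor distances separate anomalies from nominal points. Kpotufe \cite{Kp} shows that nearest neighbor regression adapts to intrinsic dimension. Gao et al.\ \cite{Gao} allow arbitrary laws and compete with the best ball or union of balls. Our competitor may output any measurable set. Comparison with an estimator that knows the law up to a family of transformations originates in discrete distribution estimation \cite{OS,VV}, and Feldman et al.\ \cite{FMST} study a related notion for Wasserstein loss. We know of no earlier guarantee of this kind for anomaly detection.

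The main difficulty is the lower bound. In fixed dimension one could cut space into cubes and shift their contents independently. In high dimension almost every point is close to a face of its cube, and this construction loses a power of $d$. We instead build a random displacement from overlapping Gaussian bumps on a hierarchy of random subspaces. Two ingredients are borrowed. Projecting to $\log n$ dimensions before constructing a Lipschitz map is the idea of Johnson and Lindenstrauss \cite{JL}. Indyk and Naor \cite{IN} showed that a multiple of the doubling dimension suffices to keep a point away from a set. The example showing that our bound is tight uses low degree learning \cite{LMN}.

Our results are as follows. (1) The volume needed by the informed detector is bounded above and below by a quantile of the nearest neighbor distance (Theorem \ref{thm:char}). (2) LPE with one neighbor is within a factor $O(\sqrt m/\delta)$ per dimension of that volume, for every law (Theorem \ref{thm:main}). (3) It attains the optimal miss exponent under varying local dimension, and with constantly many times more data it matches the informed detector on low dimensional supports (Corollaries \ref{cor:exp} and \ref{cor:data}). (4) The factor $\sqrt m/\delta$ is attained, whatever number of neighbors is used (Theorem \ref{thm:sharp}).

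\section{Anomaly Detection Algorithm: Nearest Neighbor Scores}
We first recall the algorithm of \cite{ZS}. Distances are Euclidean, $B(x,r)$ is the closed ball, and $\omega_d$ is the volume of the unit ball. Let $S=(x_1,\dots,x_n)$ be the training sample and $1\le K<n$. For a test point $\eta$, let $R_S(\eta)$ be the distance to its $K$-th nearest training point. Define $R_S(x_i)$ in the same way from the other $n-1$ points. Repeated points count with multiplicity. The score is
\[
\hat p_K(\eta)=\frac1n\sum_{i=1}^n\mathbb I_{\{R_S(\eta)\le R_S(x_i)\}},
\]
and an alarm is raised when $\hat p_K(\eta)\le\alpha$. Equivalently:

\noindent{\bf (1) Inputs:} The sample $S$ and a level $\alpha\in(0,1)$.\\
{\bf (2) Threshold:} Let $\hat r$ be the $(\lfloor\alpha n\rfloor+1)$-th largest of the numbers $R_S(x_i)$.\\
{\bf (3) Decision:} Accept exactly the points of $\hat A=\{\eta:R_S(\eta)\le\hat r\}$.

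Every accepted point lies in at least $K$ of the balls $B(x_i,\hat r)$. Hence
\begin{equation}\label{eq:vol}
\Vol(\hat A)\le (n/K)\,\omega_d\,\hat r^{\,d}.
\end{equation}
Unless stated otherwise, LPE means $K=1$.

\noindent{\bf Computational Complexity:} Training takes $O(n^2d)$ operations and each decision takes $O(nd)$. The parameters $\delta$, $\epsilon$ and $m$ introduced below belong to the analysis only.

\section{Theory: Instance Optimality of LPE}
Let $P_0$ be any Borel probability measure on $\R^d$, and let $n\ge2$. A detector is a jointly measurable, possibly randomized, rule that assigns a region $A$ to a sample. Against a mixture $(1-\pi)P_0+\pi P_1$ it misses with probability $(1-\pi)P_0(A)+\pi P_1(A)$. At a given false alarm probability the goal is therefore to minimize $P_1(A)$, whatever $\pi$ is. As in the theory of minimum volume sets, we use $\Vol(A)$ in place of $P_1(A)$. A remark at the end of the section treats anomaly densities. The letters $c,C$ denote positive absolute constants.

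\begin{defn}
Fix $0<\delta\le1/2$. Let $\mathcal T_\delta$ be the set of maps $T(x)=x+G(x)$ with $G:\R^d\to\R^d$ $\delta$-Lipschitz. Write $TP_0$ for the image of $P_0$ under $T$. The \emph{informed volume} is
\[
V_n(\alpha)=\inf_A\ \sup_{T\in\mathcal T_\delta}\E\,\Vol(A),
\]
where the $n$ training points are i.i.d.\ from $TP_0$. The infimum is over all detectors that reject an independent point from $TP_0$ with probability at most $\alpha$, for every $T\in\mathcal T_\delta$. These detectors may depend on $P_0$, $\delta$ and $\alpha$ in any way.
\end{defn}

\begin{defn}
The probability that a new nominal point is farther than $r$ from all training points is
\[
M_n(r)=\int\big(1-P_0(B(x,r))\big)^n\,P_0(dx).
\]
The \emph{critical radius} is $r_n(\alpha)=\min\{r\ge0:M_n(r)\le\alpha\}$.

For $E\subset\R^d$, let $\dim E$ be the least $s\ge1$ such that, whenever $0<u\le R$, every $u$-separated subset of $E$ of diameter at most $R$ has at most $(2R/u)^s$ points. Set
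\[
m=\min\{\dim\supp P_0,\ \log_2 n\}.
\]
\end{defn}
The minimum defining $r_n$ exists because $M_n$ is right continuous. The quantity $\dim E$ is the doubling dimension up to absolute constants. It is at most $2d$, it does not increase on passing to subsets, and it is at most $\log_2n$ for a set of $n$ points. Thus a sample from $P_0$ has dimension at most $m$. Given a slack $0<\epsilon<1$, we write
\[
\ell=\ln(4/\epsilon),\qquad \kappa=m+\ell .
\]

\begin{thm}\label{thm:char}
For every $P_0$ and all $\alpha,\epsilon>0$ with $\alpha+\epsilon<1$,
\[
\frac{\epsilon}{2\ell}\,n\,\omega_d\left(\frac{c\,\delta\,r_n(\alpha+\epsilon)}{\sqrt\kappa}\right)^d\ \le\ V_n(\alpha)\ \le\ n\,\omega_d\big((1+\delta)\,r_n(\alpha)\big)^d .
\]
\end{thm}

\begin{thm}\label{thm:main}
Let $\alpha>0$, $\epsilon\ge1/n$ and $\alpha+3\epsilon<1$, and run LPE at level $\alpha+3\epsilon$. Its false alarm probability is at most $\alpha+3\epsilon+1/n$ under every law. For every $P_0$ and every $T\in\mathcal T_\delta$, if the data come from $TP_0$, then with probability at least $1-e^{-n\epsilon^2/8}$,
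\[
\Vol(\hat A)\ \le\ \frac{2\ell}{\epsilon}\left(\frac{C\sqrt\kappa}{\delta}\right)^d V_n(\alpha).
\]
\end{thm}

Volume scales as the $d$-th power of length. Theorem \ref{thm:main} thus says that LPE's radius is within $O(\sqrt m/\delta)$ of the best effective radius, for fixed $\epsilon$. In fixed dimension the loss is a constant, however small $V_n(\alpha)$ may be. If $d\ge\ln n$, we can take the vanishing slack $\epsilon=n^{-1/3}$, and the whole factor is at most $(C\sqrt{\ln n}/\delta)^d$ for every law.

The proof has two parts:
\begin{itemize}
\item The threshold of LPE is at most a constant times the critical radius (Lemma \ref{lem:lpe}).
\item A random $T\in\mathcal T_\delta$ moves each isolated test point in a way that the sample cannot predict (Lemma \ref{lem:lower}). It is assembled from a local random field (Lemma \ref{lem:field}) and random projections (Lemma \ref{lem:proj}).
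\end{itemize}

\begin{lem}[LPE]\label{lem:lpe}
Let the data come from any law $Q$, with critical radius $r_n^Q$.

(a) For every $K$, the false alarm probability at level $\alpha$ is at most $\alpha+1/n$.

(b) Let $K=1$, $\gamma>0$, $\epsilon\ge1/n$ and $\gamma+2\epsilon<1$. At level $\gamma+2\epsilon$ we have $\hat r\le6r_n^Q(\gamma)$ with probability at least $1-e^{-n\epsilon^2/8}$.
\end{lem}
\begin{proof}
Part (a) is the usual conformal argument \cite{VGS}. Adding $\eta$ to the sample can only shorten the neighbor distances of the $x_i$. So on an alarm, at most $\alpha n+1$ of the $n+1$ points have a neighbor distance in the enlarged sample at least as large as that of $\eta$. By exchangeability this has probability at most $(\alpha n+1)/(n+1)$.

For (b), the number of isolated training points need not be concentrated in high dimension \cite{Maurer}. We dominate it by a count that is. Fix $r>r_n^Q(\gamma)$ and put $p(x)=Q(B(x,r))$. This function is upper semicontinuous and vanishes at infinity. We may therefore choose $c_1,c_2,\dots$ so that $c_j$ maximizes $p$ among the points at distance at least $3r$ from $c_1,\dots,c_{j-1}$.

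The balls $B(c_j,r)$ are disjoint, so $p(c_j)\to0$. Hence every $x$ with $p(x)>0$, and so $Q$-almost every $x$, is at distance less than $3r$ from some $c_j$. Assign $x$ to the cell $E_j$ of the first such $j$. Since $x$ was a candidate at step $j$, we have $p(c_j)\ge p(x)$.

Call $x_i\in E_j$ \emph{lonely} if no other training point lies in $E_j\cup B(c_j,r)$. This set has diameter at most $6r$, so $R_S(x_i)>6r$ implies that $x_i$ is lonely. Using $p(1-p)^{n-1}\le1/n$, the probability that $x_i$ is lonely is at most
\[
\E\,(1-p(x_i))^{n-1}\le\E\,(1-p(x_i))^n+1/n\le\gamma+\epsilon .
\]
Each cell has at most one lonely point, and each point lies in at most two of the sets $E_j\cup B(c_j,r)$. Replacing one training point thus changes the number of lonely points by at most $4$. By McDiarmid's inequality \cite{McD}, that number exceeds $(\gamma+2\epsilon)n$ with probability at most $e^{-n\epsilon^2/8}$. Otherwise $\hat r\le6r$. Let $r$ decrease to $r_n^Q(\gamma)$.
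\end{proof}

\begin{lem}[A local field]\label{lem:field}
Let $b\ge1$ be an integer and $t\ge b$. Let $(\xi_v)_{v\in\mathbb Z^b}$ be independent standard Gaussian vectors in $\R^b$. There are maps $g^0,g:\R^b\to\R^b$, measurable functions of $(\xi_v)$, such that for an absolute constant $C_1$:
\begin{enumerate}
\item[(i)] $g^0(x)\sim\mathcal N(0,I_b/(C_1^2t))$, and it depends only on the $\xi_v$ with $\|v-x\|_\infty<1$;
\item[(ii)] $g$ is always $2$-Lipschitz and bounded in norm by $1$, and $g(x)$ depends only on the $\xi_v$ with $\|v-x\|_\infty<2$;
\item[(iii)] for each $x$, $\Pr(g(x)\ne g^0(x))\le e^{-t}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a smooth $\phi$ supported in $[-0.9,0.9]$ with $\sum_{v\in\mathbb Z}\phi(u-v)^2=1$ for all $u$. The curve $\psi(u)=(\phi(u-v))_{v}$ lies on the unit sphere of $\ell^2(\mathbb Z)$, so $\psi'\perp\psi$. Its first two derivatives are bounded. For $x=(u_1,\dots,u_b)$ put
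\[
\Phi(x)=\psi(u_1)\otimes\cdots\otimes\psi(u_b)\in\ell^2(\mathbb Z^b).
\]
This is a unit vector. Because $\psi'\perp\psi$, the vectors $\partial_i\Phi$ are pairwise orthogonal, and so are the vectors $\partial_i\partial_j\Phi$ with $i<j$. Consequently $\|D\Phi(x)e\|\le C\|e\|$ and
\[
\|D^2\Phi(x)[e,e']\|\le C\sum_i|e_ie_i'|+C\Big(\sum_{i<j}(e_ie_j'+e_je_i')^2\Big)^{1/2}\le C\|e\|\|e'\|,
\]
with constants independent of $b$.

Let $F(x)=\sum_v\Phi_v(x)\xi_v$, a smooth field with standard Gaussian values. Consider the Gaussian processes $\langle w,F(y)\rangle$ and $\langle w,DF(y)e\rangle$, indexed by $y\in B(x,1)$ and unit vectors $w,e$. Their variances are at most $C$. Their $L^2$ increments are at most $C$ times the Euclidean distance between the indices in $\R^{3b}$. The Sudakov--Fernique comparison with a linear Gaussian process bounds their expected suprema by $C\sqrt b$. Gaussian concentration (see \cite{Ver} for both facts) then gives a constant $C_1$ such that
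\begin{equation}\label{eq:sup}
\Pr\Big(\sup_{y\in B(x,1)}\max\{\|F(y)\|,\|DF(y)\|_{\rm op}\}\ge C_1\sqrt t\Big)\le e^{-t}.
\end{equation}

Put $g^0=F/(C_1\sqrt t)$, which satisfies (i). Let $\mathcal B$ be the closed set on which $\|g^0\|\ge1$ or $\|Dg^0\|_{\rm op}\ge1$. Define
\[
\chi(x)=\min\{1,\mathrm{dist}(x,\mathcal B)\},\qquad g=\chi g^0 .
\]
Then $\|g\|\le1$ and $g$ is locally Lipschitz. Almost everywhere off $\mathcal B$ the product rule gives $\|Dg\|_{\rm op}\le2$, and almost everywhere on $\mathcal B$ we have $Dg=0$. So $g$ is $2$-Lipschitz. The value $\chi(x)$ is determined by $g^0$ and $Dg^0$ on $B(x,1)$, which completes (ii). Finally, (\ref{eq:sup}) gives (iii).
\end{proof}

The next lemma is a version for orthogonal projections of the argument of Indyk and Naor \cite{IN}.

\begin{lem}[Projections]\label{lem:proj}
Let $W\subset\R^d$ be finite, with $\dim W\le m$ and $\|w\|\ge1$ for all $w\in W$. Let $17m\le b<d$, and let $\Pi$ be $\sqrt{d/b}$ times $b$ rows of a Haar orthogonal matrix. With probability at least $1-e^{-b}$, every $w\in W$ satisfies $\|\Pi w\|\ge1/100$.
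\end{lem}
\begin{proof}
For a unit vector $w$, the probability that $\|\Pi w\|\le u<1$, or that $\|\Pi w\|\ge u>1$, is at most $(ue^{(1-u^2)/2})^b$ \cite[Lemma 2.2]{DG}. This is at most $(2u)^b$ for $u<1$, and at most $e^{-ub}$ for $u\ge4$.

For $j\ge0$ let $W_j=\{w\in W:2^j\le\|w\|<2^{j+1}\}$. For $l\ge j+14$ let $Z_{j,l}$ be a maximal $2^{-l}$-separated subset of $W_j$. It has at most $2^{m(j+l+3)}$ points, and it equals $W_j$ for large $l$. Link each point of $Z_{j,l+1}$ to a point of $Z_{j,l}$ within distance $2^{-l}$.

For given $j,l$ there are at most $2^{2ml}\le e^{bl}$ links. Each has an image longer than $4l\,2^{-l}$ with probability at most $e^{-4lb}$. So outside an event of probability $\sum_{l\ge14}le^{-3lb}\le e^{-b}/2$, no link does. In that case each point of $\Pi W_j$ lies within $\sum_{l\ge14}4l\,2^{-l}<1/100$ of $\Pi Z_{j,j+14}$.

The probability that some point of some $Z_{j,j+14}$ has an image of norm at most $1/50$ is at most
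\[
\sum_{j\ge0}2^{m(2j+17)}(0.04\cdot2^{-j})^b\le2\,(0.08)^b\le e^{-b}/2 .
\]
The triangle inequality finishes the proof.
\end{proof}

A single projection is not enough for the lower bound. We need a displacement that is Lipschitz on all of $\R^d$ and unpredictable in all $d$ directions, since one exactly predictable direction could make the volume zero. We therefore split a random basis into many blocks. When $d$ is large some blocks will fail, and larger blocks with smaller amplitudes take their place.

\begin{lem}[A random displacement]\label{lem:lower}
Suppose that $r>0$ and $M_n(r)>\alpha+\epsilon$. Let $\mathcal D$ be the set of points within distance $\delta r$ of $\supp P_0$. There is a random $T\in\mathcal T_\delta$ such that every detector whose false alarm probability, averaged over $T$, is at most $\alpha$ satisfies
\[
\E\,\Vol(A\cap\mathcal D)\ge\frac{\epsilon}{2\ell}\,n\,\omega_d\left(\frac{c\,\delta r}{\sqrt\kappa}\right)^d .
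\]
\end{lem}
\begin{proof}
Rescale so that $r=1$. Put $k=\lceil17\kappa\rceil$ and $a=300\sqrt d$.

\emph{Step 1: the map.} Let $L$ be the largest integer with $2^Lk\le d$, or let $L=0$ if $d<k$. Halve the interval $\{1,\dots,d\}$ as evenly as possible, halve each part again, and continue for $L$ rounds. The resulting intervals, called blocks, form a binary tree. Give the leaves height $0$ and the root height $L$. A block $J$ of height $i=i(J)$ has at most $2^{i+1}k$ elements. Unless it is the root, it has at least $2^ik$.

Let $U$ be a Haar orthogonal matrix, and let $U_J$ consist of its rows indexed by $J$. Let $(g_J^0,g_J)$ be the fields of Lemma \ref{lem:field} with $b=|J|$ and $t=2^{i(J)+1}k$. Take all of these objects independent, and set
\begin{equation}\label{eq:G}
G(x)=\frac{\delta}{4a}\sum_J2^{-i(J)}\,U_J^\top g_J(aU_Jx),\qquad T(x)=x+G(x).
\end{equation}
The blocks of one height partition the rows of $U$. The sum of $U_J^\top g_J(aU_Jx)$ over them is therefore $2a$-Lipschitz and has norm at most $\sqrt d$. Summing over heights shows that $G$ is $\delta$-Lipschitz and that $\|G\|\le\delta$ everywhere.

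\emph{Step 2: good blocks.} Draw $y_0,\dots,y_n$ from $P_0$, independently of each other and of all the objects above. The training points are $x_j=Ty_j$ for $j\ge1$, and the test point is $\eta=Ty_0$. Let $\mathcal I$ be the event that $\|y_j-y_0\|>1$ for all $j\ge1$. It has probability $M_n(1)$.

Call $J$ \emph{separated} if $\|aU_J(y_j-y_0)\|_\infty\ge3$ for all $j\ge1$. Call it \emph{good} if in addition $g_J$ and $g_J^0$ agree at $aU_Jy_0$. Condition on points $y_0,\dots,y_n$ for which $\mathcal I$ holds. For every $w$,
\[
\|aU_Jw\|_\infty\ge300\,\big\|\sqrt{d/|J|}\,U_Jw\big\| .
\]
So the root is always separated, and Lemma \ref{lem:proj} applies to every other block. Together with Lemma \ref{lem:field}(iii), this shows that a block of height $i$ fails to be good with probability at most $2e^{-2^ik}$.

For a partition $\mathcal J$ of $\{1,\dots,d\}$ into blocks, put $H(\mathcal J)=\sum_{J\in\mathcal J}|J|\,i(J)$. If the root is good, start from it and split a block whenever both its children are good. This ends in a partition into good blocks, in which every block of positive height has a child that is not good. The expectation of its $H$, on the event that the root is good, is at most
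\[
d\sum_{i\ge1}4i\,e^{-2^{i-1}k}\le5de^{-k}.
\]
By Markov's inequality, there is a partition into good blocks with $H\le d$, except with conditional probability at most $7e^{-k}\le\epsilon/4$.

\emph{Step 3: the test point is unpredictable.} Fix a partition $\mathcal J$ with $H(\mathcal J)\le d$. For $J\in\mathcal J$, call a coefficient $\xi_v$ of the field $g_J$ \emph{free} if $\|v-aU_Jy_0\|_\infty<1$. Condition on $U$, on $y_0,\dots,y_n$, on the detector's own randomness, and on all coefficients of all fields except the free ones.

Suppose that every block of $\mathcal J$ is separated, which the conditioning determines. By Lemma \ref{lem:field}(ii), no training point depends on a free coefficient. Thus $A$ is fixed. Define $\eta'$ by the same formula as $\eta$, with $g_J^0$ in place of $g_J$ for $J\in\mathcal J$. The terms of (\ref{eq:G}) with $J\notin\mathcal J$ are fixed. By Lemma \ref{lem:field}(i), $U\eta'$ therefore has independent Gaussian coordinates. Those in $J\in\mathcal J$ have standard deviation
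\[
2^{-3i(J)/2}\sigma,\qquad\text{where }\ \sigma=\frac{\delta}{4aC_1\sqrt{2k}} .
\]
The conditional density of $\eta'$ is at most
\[
(\sqrt{2\pi}\,\sigma)^{-d}\,2^{3H(\mathcal J)/2}\le(C\sqrt{\kappa d}/\delta)^d .
\]
If all blocks of $\mathcal J$ are good, then $\eta'=\eta\in B(y_0,\delta)$. So the conditional probability that they are all good and that $\eta\in A$ is at most
\begin{equation}\label{eq:dens}
(C\sqrt{\kappa d}/\delta)^d\ \Vol(A\cap B(y_0,\delta)).
\end{equation}
If some block of $\mathcal J$ is not separated, that probability is zero and the bound still holds.

\emph{Step 4: isolated points are spread out.} Let $\Lambda$ be the set of $y\in\supp P_0$ with $P_0(B(y,1))\le\ell/n$. Then
\[
\Pr(\mathcal I,\ y_0\notin\Lambda)\le e^{-\ell}=\epsilon/4 .
\]
Since $2\delta\le1$, a ball of radius $\delta$ that meets $\Lambda$ has $P_0$-mass at most $\ell/n$. The region $A$ is independent of $y_0$, so Fubini's theorem gives
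\begin{equation}\label{eq:spread}
\E\big[\mathbb I_{\{y_0\in\Lambda\}}\Vol(A\cap B(y_0,\delta))\big]=\E\int_AP_0(\Lambda\cap B(w,\delta))\,dw\le\frac\ell n\,\E\,\Vol(A\cap\mathcal D).
\end{equation}

There are at most $2^d$ partitions into intervals. Also $d^{d/2}\le(2\pi e)^{d/2}/\omega_d$. On $\mathcal I$, one of four things happens: $\eta\notin A$; or $y_0\notin\Lambda$; or the partition of Step 2 does not exist; or $y_0\in\Lambda$ and the event bounded in (\ref{eq:dens}) occurs for some $\mathcal J$. Using (\ref{eq:spread}), we obtain
\[
\alpha+\epsilon<\Pr(\mathcal I)\le\alpha+\frac\epsilon4+\frac\epsilon4+\frac{\ell}{n\,\omega_d}\left(\frac{C\sqrt\kappa}{\delta}\right)^d\E\,\Vol(A\cap\mathcal D).
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:char} and \ref{thm:main}]
The lower bound in Theorem \ref{thm:char} is trivial if $r_n(\alpha+\epsilon)=0$. Otherwise it follows from Lemma \ref{lem:lower} as $r$ increases to $r_n(\alpha+\epsilon)$.

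Every $T\in\mathcal T_\delta$ is $(1+\delta)$-Lipschitz, so $r_n^{TP_0}\le(1+\delta)r_n$. The union of the balls of radius $(1+\delta)r_n(\alpha)$ about the training points is thus admissible in the definition of $V_n(\alpha)$. This gives the upper bound.

For Theorem \ref{thm:main}, the false alarm bound is Lemma \ref{lem:lpe}(a). Lemma \ref{lem:lpe}(b) with $\gamma=\alpha+\epsilon$ gives $\hat r\le9r_n(\alpha+\epsilon)$ with the stated probability. Now compare (\ref{eq:vol}) with the lower bound.
\end{proof}

\noindent{\bf Remark:} Lemma \ref{lem:lower} counts only volume inside $\mathcal D$. Suppose that an anomaly density satisfies $f_1\le f_{\max}$ everywhere, and $f_1\ge f_{\min}$ within distance $\delta r_n(\alpha+\epsilon)$ of the support. Then Theorem \ref{thm:main} holds with $P_1(A)$ in place of $\Vol(A)$ on both sides, at the cost of a factor $f_{\max}/f_{\min}$. LPE need not know $f_1$.

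\noindent{\bf Remark:} For general $K$, call $x_i$ lonely if fewer than $K$ other points lie in $E_j\cup B(c_j,r)$. Split the other points into $\lceil K/\epsilon\rceil$ groups of size $n'=\lfloor(n-1)/\lceil K/\epsilon\rceil\rfloor$. Markov's inequality for the number of groups that miss $B(c_j,r)$ bounds the probability of being lonely by $\E(1-p(x_i))^{n'}+\epsilon$. The bounded difference becomes $4K$. So Lemma \ref{lem:lpe}(b) holds with $r_{n'}^Q$ and exceptional probability $e^{-n\epsilon^2/(8K^2)}$. In this sense $K$ neighbors compete with an informed detector trained on about $\epsilon n/K$ points.

\section{Examples}
We work out three situations analytically: varying local dimension, a low dimensional support in a large space, and a worst case for LPE.

The first gives a precise meaning to adaptation to local dimension.

\begin{cor}\label{cor:exp}
Fix $d$, $\delta$, $\alpha$ and $P_0$. Suppose that the local dimension
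\[
s(x)=\lim_{r\to0}\frac{\ln P_0(B(x,r))}{\ln r}
\]
exists $P_0$-almost everywhere. Let $s^*>0$ be such that $P_0\{x:s(x)>u\}$ is greater than $\alpha$ for $u<s^*$ and less than $\alpha$ for $u>s^*$. Then
\[
V_n(\alpha)=n^{1-d/s^*+o(1)},
\]
and LPE at the same level $\alpha$ has $\Vol(\hat A)\le n^{1-d/s^*+o(1)}$ almost surely.
\end{cor}
\begin{proof}
For $u>0$, the quantity $nP_0(B(x,n^{-1/u}))$ tends to $0$ if $s(x)>u$ and to $\infty$ if $s(x)<u$.

If $0<u<s^*$, Fatou's lemma gives $\liminf M_n(n^{-1/u})>\alpha$. So $r_n(\alpha+\epsilon)\ge n^{-1/u}$ for some fixed $\epsilon$ and all large $n$. If $u>s^*$, we likewise get $r_n(\alpha-2\epsilon)\le n^{-1/u}$ for some fixed $\epsilon$ and all large $n$.

Apply Theorem \ref{thm:char} with $m\le2d$. For LPE use Lemma \ref{lem:lpe}(b), inequality (\ref{eq:vol}) and the Borel--Cantelli lemma. Then let $u\to s^*$.
\end{proof}

For instance, let $d=10$, and put mass $0.90$ on a curve, $0.09$ on a surface and $0.01$ on a three dimensional solid, with positive smooth densities. At levels $0.2$, $0.05$ and $0.005$, the optimal volumes are $n^{-9}$, $n^{-4}$ and $n^{-7/3}$, up to factors $n^{o(1)}$. One score attains all three. The corollary also covers fractional local dimensions.

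Next we express the value of knowing $P_0$ in units of data. In this form no factor exponential in $d$ remains.

\begin{cor}\label{cor:data}
Let $s=\dim\supp P_0$, $d\ge2s$ and $\alpha+5\epsilon<1$. Suppose that
\[
N\ge\epsilon^{-6}\left(\frac{C(s+\ell)}{\delta^2}\right)^s n .
\]
Train LPE at level $\alpha+5\epsilon$ on $N$ points from $TP_0$, where $T\in\mathcal T_\delta$. Then $\Vol(\hat A)\le V_n(\alpha)$ with probability at least $1-e^{-N\epsilon^2/8}$.
\end{cor}
\begin{proof}
Let $r=r_n(\alpha+\epsilon)$. If $r=0$, Lemma \ref{lem:lpe}(b) gives $\hat r=0$ with the stated probability, so assume $r>0$. Define $\theta$ by $N=n\epsilon^{-2}(24/\theta)^s$. The hypothesis gives
\begin{equation}\label{eq:theta}
\theta\le\frac{24\,\epsilon^{4/s}\delta^2}{C(s+\ell)}\le1 .
\end{equation}

Let $E$ be the set of $x\in\supp P_0$ with $P_0(B(x,r))\ge\epsilon/n$. Then $(1-\epsilon)P_0(E^c)\le M_n(r)\le\alpha+\epsilon$, so $P_0(E^c)\le\alpha+2\epsilon$. A $3r$-separated subset of $E$ has at most $n/\epsilon$ points, so $E$ is covered by that many sets of diameter at most $6r$. By the definition of $s$, we can partition $E$ into at most $(n/\epsilon)(24/\theta)^s=\epsilon N$ sets of diameter at most $\theta r$.

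A set of mass $p$ in this partition contributes at most $p(1-p)^N\le1/N$ to $M_N(\theta r)$, as in the covering bound of \cite{BK}. Hence $r_N(\alpha+3\epsilon)\le\theta r$. By Lemma \ref{lem:lpe}(b) and $d\ge2s$, with the stated probability,
\[
\Vol(\hat A)\le N\omega_d(9\theta r)^d\le n\epsilon^{-2}\omega_d\big(45\sqrt\theta\,r\big)^d\le\epsilon^2n\,\omega_d\left(\frac{c'\delta r}{\sqrt{s+\ell}}\right)^d .
\]
The last step uses (\ref{eq:theta}), and $c'$ can be made as small as we like by enlarging $C$. Since $\epsilon^2\le3\epsilon/(2\ell)$ and $\kappa\le s+\ell$, the choice $c'=c/3$ makes this at most the lower bound in Theorem \ref{thm:char}.
\end{proof}

The last example shows that the loss in Theorem \ref{thm:main} is real. On the discrete cube, a Lipschitz map can be predicted much more accurately than the distance to the nearest sample would suggest.

\begin{thm}\label{thm:sharp}
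Fix $0<\alpha\le1/2$. Let $q=\lceil2\log_2n\rceil$ and $q\le d\le\sqrt n$, and let $P_0$ be uniform on $\{0,1\}^q\times\{0\}^{d-q}$. For data from $P_0$, with probability tending to one as $n\to\infty$, for every $K$ and every level at most $0.9$,
\[
\Vol(\hat A)\ge\left(\frac{c\sqrt{\alpha q}}{\delta}\right)^dV_n(\alpha).
\]
\end{thm}
\begin{proof}
We first bound $\Vol(\hat A)$ from below. By Hoeffding's inequality, two independent vertices have squared distance at most $q/20$ with probability at most $e^{-0.405q}\le n^{-1.16}$. By Markov's inequality, with probability at least $1-20n^{-0.16}$, at most $n/20$ training points have another training point that close. For large $n$ this gives $\hat r^2\ge q/20$ for all $K$ and all levels considered.

Take a training point $x$ with $R_S(x)=\hat r$. Let $x'=0.9x+0.1o$, where $o$ is the center of the cube. Each of the $K$ nearest neighbors $y$ of $x$ satisfies
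\[
\|x'-y\|^2=0.9\|x-y\|^2+q/400\le0.95\,\hat r^2 .
\]
So $\hat A$ contains $B(x',\hat r/40)$, and $\Vol(\hat A)\ge\omega_d(c\sqrt q)^d$.

We now construct an informed detector. Expand the restriction of a $\delta$-Lipschitz map $G$ to the cube in Walsh characters, with coefficients $\hat G(I)\in\R^d$ for $I\subset\{1,\dots,q\}$. For a uniform vertex $z$, Parseval's identity gives
\[
\sum_I|I|\,\|\hat G(I)\|^2=\frac14\sum_{j=1}^q\E\|G(z)-G(z\oplus e_j)\|^2\le\frac{q\delta^2}4 .
\]
Let $G_0$ be the part of degree at most $q/100$. Then $\E\|G(z)-G_0(z)\|^2\le25\delta^2$. With $\rho=\delta\sqrt{50/\alpha}$, it follows that $\|G(z)-G_0(z)\|<\rho$ with probability at least $1-\alpha/2$.

There are $D\le2^{0.081q}\le2n^{0.17}$ characters of degree at most $q/100$. For $\vartheta\in\mathbb Q^{dD}$, let $G_\vartheta$ be the polynomial with these coefficients. Let $A_\vartheta$ be the union, over all vertices $z$, of the open balls of radius $\rho$ about $z+G_\vartheta(z)$. By rational approximation of $G_0$, some $A_\vartheta$ has $TP_0$-mass at least $1-\alpha/2$.

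Suppose that membership in a class of sets with $p$ real parameters is a Boolean combination of $N$ polynomial inequalities of degree at most two. Then its VC dimension is at most $2p\log_2(16eN)$ \cite{GJ}. Here $p=dD$ and $N=2^q$, so the VC dimension is at most $CdDq$. The expected uniform error of empirical masses over the class is therefore at most $C\sqrt{dDq/n}=o(1)$ \cite[Theorem 8.3.23]{Ver}.

Let the detector output the first $A_\vartheta$, in a fixed enumeration, that contains the largest possible number of training points. For large $n$ its false alarm probability is at most $\alpha$, uniformly in $T$. Hence
\[
V_n(\alpha)\le2^q\omega_d\rho^d\le\omega_d(2\rho)^d .
\]
Comparing the two bounds proves the theorem.
\end{proof}

Since $m\le q$, the factor $\sqrt m/\delta$ in Theorem \ref{thm:main} cannot be improved for fixed $\alpha$ and $\epsilon$. The same example shows that its consequences $\sqrt{\log n}/\delta$ and, on taking $d=q$, $\sqrt d/\delta$ are sharp.

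\noindent{\bf Remark:} No detector that is valid for all laws avoids the factor $1/\delta$. On the cube above, $r_n(0.9)\ge\sqrt{q/20}$ for large $n$. Apply Theorem \ref{thm:char} with $\delta=1/2$ and $\epsilon=0.1$. It shows that any such detector of level at most $0.8$ has expected volume at least $c^d\omega_d$ under some law $T_0P_0$ with $T_0\in\mathcal T_{1/2}$. The informed volume at that law is at most $\omega_d(3\rho)^d$: repeat the construction with centers $T_0z+G_\vartheta(z)$ and radius $1.5\rho$.

\section{Conclusion}
We have shown that ranking nearest neighbor distances is close to optimal at each individual nominal law, with finitely many samples and in any ambient dimension. A detector that knows the law up to a small Lipschitz distortion gains at most a factor of order $\sqrt m/\delta$ in effective radius over LPE, and on the discrete cube it gains that much. On low dimensional supports its knowledge is worth only a bounded multiple of the sample size.

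The comparison is multiplicative, so it is most informative when the miss probability is small. For a fixed smooth density in full dimension, the consistency theorem of \cite{ZS} with growing $K$ is asymptotically sharper. We have not treated distortions with more than one derivative. We also leave open whether some other detector, without knowledge of the law, can replace $\sqrt m$ by a constant.

\end{document}
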